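# A globally convergent method for plane contact with Coulomb friction under a mesh-independent bound on the friction coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quasi-variational inequality of contact with nodal Coulomb friction for a homogeneous isotropic plane elastic body, discretized by linear elements on quasi-uniform meshes. The body is a polygon, and the contact zone is a segment which avoids the corners and the clamped boundary. The classical uniqueness and convergence results require a friction coefficient $\mathcal F=O(h^{1/2})$. We prove that there is an $\mathcal F_0>0$, independent of the mesh and of the load, such that the discrete problem has exactly one solution for $\mathcal F\le\mathcal F_0$. Under the same condition, a path-following method reaches the accuracy $\varepsilon$ in $O(h^{-1-C\mathcal F}\ln(2/\varepsilon))$ Newton steps, up to logarithms of $h$. On uniformly refined meshes with $N$ unknowns, a randomized multilevel implementation needs $O(N^{1+C\mathcal F}\ln^C(N/\varepsilon))$ operations in exact arithmetic.

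**Keywords:** quasi-variational inequalities, Coulomb friction, finite elements, path-following methods, multilevel methods

**AMS subject classification:** 65N30, 65K15, 65N55, 74M10

## 1 Introduction

Contact with Coulomb friction is the main example of a quasi-variational inequality of the second kind. For such inequalities, Badea and Krause [4] and Badea [3] proved the global convergence of multiplicative and additive Schwarz methods. They assume that the non-differentiable term depends weakly on the solution, in the energy norm. In [3] this is expressed by conditions (4.2) and (4.10), and Remark 5.1 there leaves (4.2) to be checked in each application.

For the local Coulomb law with coefficient $\mathcal F$, the constant in that condition is of order $\mathcal Fh^{-1/2}$. One arrives at the restriction $\mathcal F\le ch^{1/2}$, which goes back to Haslinger [13] and excludes every fixed coefficient on fine meshes. Results of a different kind are the local uniqueness theory of Hild and Renard [14] and the criterion of Renard [17] for the continuous problem, which assumes a solution with additional regularity. Efficient multigrid solvers exist in practice, see [11], and a fixed point method for multibody systems with small friction is analyzed in [2]. To our knowledge, a mesh-independent bound on $\mathcal F$ has not been shown to imply either uniqueness of the finite element solution for all loads or its computability in polynomial time.

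We prove both for a homogeneous isotropic plane body, a straight contact zone away from the corners and the clamped boundary, and linear elements on any quasi-uniform mesh. On uniformly refined meshes, the exponent in our complexity bound tends to the optimal value one as $\mathcal F\to0$.

The main step is to change the energy. For each linearization of the friction law, we construct a discrete adjoint field whose tangential component is positive and dominates the normal one. It supplies a weight and a test function for which the friction term cancels exactly, in a vector version of the Jacobi–Picone substitution. The field is built from a holomorphic function with small argument, a classical device for sliding punches on a half-plane, see [15] and [5]. It is controlled by a weak discrete maximum principle in the spirit of Schatz [18].

Section 2 introduces a stability assumption, with a constant $C_0$, and derives uniqueness from it. Section 3 gives the algorithm and estimates its rate in terms of $C_0$. In Section 4 we prove the assumption for the finite element spaces. Section 5 contains the resulting convergence and complexity theorems.

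## 2 General framework

Let $\mathcal N$ be a set of $m$ contact nodes and $X=(\mathbf R^2)^{\mathcal N}$. An element $u\in X$ has a tangential component $u_1$ and a normal component $u_2$. Products are taken node by node, $\sum$ without an index is the sum over $\mathcal N$, and $|\cdot|_p$ is the $\ell^p$ norm of $\mathbf R^{2m}$.

Let $S$ be a linear operator on $X$, $f\in X$ and $0<\mathcal F\le1$. We write $r(u)=Su-f$ and $\varphi(u,v)=\mathcal F\sum r_2(u)^+|v_1|$, and consider the problem

$$u_2\ge0:\quad \sum r(u)\cdot(v-u)+\varphi(u,v)-\varphi(u,u)\ge0\quad\text{for all } v\in X,\ v_2\ge0. \tag{2.1}$$

For $s\ge0$, we call $u$ an *$s$-solution* if $r=r(u)$ satisfies, at each node and for some $\Theta\in[-1,1]$,

$$u_2,r_2\ge0,\qquad u_2r_2\le s^2,\qquad r_1=-\mathcal Fr_2\Theta,\qquad \mathcal Fr_2(|u_1|-\Theta u_1)\le s^2. \tag{2.2}$$

For $s=0$ these are the Signorini and Coulomb conditions, which are equivalent to (2.1). In that case $\Theta$ can be chosen so that $\Theta u_1=|u_1|$.

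Given functions $k_1,k_2\ge0$ and $|\theta|\le\mathcal F$ on $\mathcal N$, we set

$$Ku=(k_1u_1+\theta k_2u_2,\ k_2u_2),\qquad Bq=(\sqrt{k_1}\,q_1+\theta\sqrt{k_2}\,q_2,\ \sqrt{k_2}\,q_2). \tag{2.3}$$

**Assumption 2.1.** *There is a $C_0\ge1$ such that, for all such $k_1,k_2,\theta$ and all $u,p,q\in X$ with $(S+K)u=p+Bq$,*

$$|u|_\infty+\Big(\sum (k_1u_1^2+k_2u_2^2)\Big)^{1/2}\le C_0(|p|_1+|q|_1). \tag{2.4}$$

In particular, $S+K$ is invertible.

**Proposition 2.1.** *Let Assumption 2.1 hold. If $u$ solves (2.1) and $\tilde u$ is an $s$-solution for a load $\tilde f$, then*

$$|\tilde u-u|_\infty\le C_0(|\tilde f-f|_1+4ms).$$

*In particular, (2.1) has at most one solution.*

*Proof.* It suffices to take $s>0$. Put
$$w=\tilde u-u,\qquad \theta=-\mathcal F\Theta,\qquad y_1=\mathcal F\tilde r_2(\Theta-\tilde\Theta),\qquad y_2=\tilde r_2-r_2.$$
Then $\tilde r-r=(y_1+\theta y_2,y_2)$, and (2.2) gives $y_jw_j\le s^2$ for $j=1,2$.

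Choose $k_j=|y_j/w_j|$ if $w_j\ne0$, and $k_j=(y_j/s)^2$ otherwise. In both cases $y_j=-k_jw_j+\sqrt{k_j}\,q_j$ with $|q_j|\le2s$. Hence $(S+K)w=\tilde f-f+Bq$, and (2.4) applies. □

## 3 Path-following algorithm for the quasi-variational inequality

The analysis follows that of short-step interior point methods [16], with (2.4) in place of convexity. For $u_2>0$, let

$$\varrho=\frac{u_2}{\mathcal F}+|u_1|,\qquad R(u)=\frac1{u_2}\Big(-\frac{\mathcal Fu_1}{\varrho},\ 1\Big),\qquad D(u)=\operatorname{diag}\Big(\frac1\varrho,\frac1{u_2}\Big).$$

We denote by $K(u)$ and $B(u)$ the operators (2.3) with

$$k_1=\varrho^{-2},\qquad k_2=u_2^{-2},\qquad \theta=-\mathcal F\operatorname{sgn}(u_1)(1-\alpha^2),\qquad \alpha=\frac{u_2}{\mathcal F\varrho}\in(0,1].$$

The map $R$ is of class $C^1$, and a direct calculation gives

$$-R'(u)=K(u)=B(u)D(u),\qquad R(u)=B(u)D(u)u,\qquad |D(u)u|_\infty\le1. \tag{3.1}$$

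**Lemma 3.1.** *There is an absolute constant $C_1\ge1$ such that, if $u_2>0$ and $|D(u)w|_\infty\le1/4$, then $u_2+w_2>0$ and*

$$\big|B(u+w)^{-1}\big(R(u+w)-R(u)+K(u)w\big)\big|_1\le C_1|D(u)w|_2^2.$$

*Proof.* We work at one node and put $\epsilon=|D(u)w|_\infty$. Along the segment from $u$ to $u+w$, the quantities $u_2,\varrho,\alpha$ change by factors $1+O(\epsilon)$, and $\theta$ changes by $O(\mathcal F\alpha^2\epsilon)$. For two points $u',u''$ of the segment,

$$B(u')^{-1}B(u'')=\begin{pmatrix}\varrho'/\varrho''&\varrho'(\theta''-\theta')/u_2''\\0&u_2'/u_2''\end{pmatrix}=I+O(\epsilon).$$

Thus $B(u+w)^{-1}K(u+\tau w)D(u)^{-1}=I+O(\epsilon)$ for $0\le\tau\le1$. We insert this in the remainder $\int_0^1(K(u)-K(u+\tau w))w\,d\tau$ and sum over the nodes. □

We may suppose $f\ne0$. Let $e\in X$ equal $(0,1)$ at each node, and set

$$s_0=|f|_1,\qquad b=Se-e-f/s_0,\qquad M=|b|_1+4m,$$
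$$\mathcal R(u,s)=Su-s^2R(u)-f-sb.$$

**Algorithm 3.1.** *Fix $\eta\in(0,1)$ and take $u^0=s_0e$. For $n\ge0$, put $s_{n+1}=(1-\eta)s_n$, solve*

$$\big(S+s_{n+1}^2K(u^n)\big)w=-\mathcal R(u^n,s_{n+1}), \tag{3.2}$$

*and set $u^{n+1}=u^n+w$.*

**Theorem 3.1.** *Let Assumption 2.1 hold. Then (2.1) has a unique solution $u$. If $\eta\le(16C_1C_0^2M)^{-1}$, Algorithm 3.1 is well defined and*

$$|u^n-u|_\infty\le2C_0M(1-\eta)^n|f|_1. \tag{3.3}$$

*Proof.* Let $\kappa=(16C_1C_0^2)^{-1}$. We show by induction that $u_2^n>0$ and

$$\mathcal R(u^n,s_n)=s_n^2B(u^n)q^n,\qquad |q^n|_1\le\kappa.$$

This holds for $n=0$ with $q^0=0$. By (3.1),

$$\mathcal R(u^n,s_{n+1})=B(u^n)\big[s_n^2q^n+(s_n^2-s_{n+1}^2)D(u^n)u^n\big]+\eta s_nb.$$

We apply (2.4) to (3.2), with the operators $s_{n+1}^2K(u^n)$ and $s_{n+1}B(u^n)$. Since $s_n^2\le2s_{n+1}^2$,

$$|w|_\infty/s_{n+1}+|D(u^n)w|_2\le2C_0(|q^n|_1+\eta M)\le4C_0\kappa\le\tfrac14. \tag{3.4}$$

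Lemma 3.1 now gives $u_2^{n+1}>0$ and

$$|q^{n+1}|_1\le4C_1C_0^2(|q^n|_1+\eta M)^2\le\kappa. \tag{3.5}$$

Next, consider Newton's iteration started at $u^n$ with $s_n$ frozen. Estimates (3.4) and (3.5) hold for it with $\eta=0$, so $|q|_1$ decreases at least by a factor four at each step. The relative changes of $u_2$ are summable and at most $1/4$. The iteration therefore converges to some $\bar u^n$ with
$$\bar u_2^n>0,\qquad \mathcal R(\bar u^n,s_n)=0,\qquad |\bar u^n-u^n|_\infty\le s_n.$$

Taking $\Theta=\bar u_1^n/\varrho$, we see that $\bar u^n$ is an $s_n$-solution for the load $f+s_nb$. The sequence $\bar u^n$ is bounded, by Proposition 2.1 applied with the zero load and the zero solution. Any limit point satisfies (2.2) with $s=0$, so $u$ exists. Proposition 2.1 then gives $|\bar u^n-u|_\infty\le C_0Ms_n$, and (3.3) follows. □

## 4 Stability in the finite element spaces

Let $\Omega\subset\mathbf R^2$ be a bounded Lipschitz polygon, clamped on a union $\Gamma_D$ of boundary segments of positive length. The contact zone $\Gamma_C\subset\partial\Omega$ is a closed segment which contains no corner and does not meet $\overline{\Gamma}_D$. We choose coordinates in which $\Gamma_C\subset\{x_2=0\}$ and the body lies locally in $\{x_2>0\}$.

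With constant Lamé coefficients $\mu>0$, $\lambda+\mu>0$ and the symmetric gradient $\mathcal E$, let

$$\sigma(u)=2\mu\mathcal E(u)+\lambda(\operatorname{div}u)I,\qquad a(u,v)=\int_\Omega\sigma(u):\mathcal E(v).$$

Let $\mathcal T_h$ be a shape regular quasi-uniform triangulation of size $h\le1$ which resolves $\Gamma_D$. We denote by $\bar V_h$ the continuous piecewise linear vector fields, by $V_h$ those which vanish on $\Gamma_D$, and by $I_h$ the nodal interpolation. The set $\mathcal N$ consists of the nodes on $\Gamma_C$.

The constants $C,c>0$ depend only on $\Omega,\Gamma_D,\Gamma_C,\lambda,\mu$ and the regularity and quasi-uniformity constants of the mesh. We write $\Omega(x,\rho)=\{y\in\Omega:|y-x|<\rho\}$.

For a load $L\in V_h'$, the contact problem is to find $u\in V_h$ and $r\in X$ such that

$$a(u,v)=L(v)+\sum r\cdot v\quad\text{for all }v\in V_h,\qquad\text{and (2.2) holds with }s=0. \tag{4.1}$$

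Elimination of the unknowns outside $\mathcal N$ gives (2.1), with $S$ the Schur complement of the stiffness matrix. Extension by zero and the trace theorem give $ch\,I\le S\le CI$. Our aim is the following result.

**Proposition 4.1.** *There is an $\mathcal F_0>0$, with the same dependence as $C$, such that Assumption 2.1 holds for $\mathcal F\le\mathcal F_0$ with*

$$C_0=Ch^{-C\mathcal F}\ln(2/h).$$

Until the last paragraph of its proof, we suppose that $h$ is below a fixed small constant.

### 4.1 Two finite element estimates

Let $g$ be a continuous piecewise linear scalar function and $w\in\bar V_h$. On each triangle, in the maximum norm,
$$|\nabla(g^2w-I_h(g^2w))|\le C|g||\nabla g||w|.$$
If $g$ vanishes on $\Gamma_D$ or has a support of small diameter, Korn's first inequality applies to $gw$. Together with Young's inequality, this yields the discrete Caccioppoli inequality

$$c\int g^2|\nabla w|^2\le a(w,I_h(g^2w))+C\int|\nabla g|^2|w|^2. \tag{4.2}$$

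We also use the shift theorem for the pure traction problem in a Lipschitz polygon, see [12] and [9]. There is a $t\in(1/2,1)$ such that an equilibrated body force in $H^{1-t}(\Omega)'$, with zero boundary traction, produces a displacement in $H^{1+t}(\Omega)$, with the corresponding bound modulo rigid motions.

Let $P_h$ be the Ritz projection onto $\bar V_h$, normalized so that $\zeta-P_h\zeta$ is $L^2$-orthogonal to the rigid motions.

**Lemma 4.1.** *For $\zeta\in H^1(\Omega)^2$ and $x\in\overline\Omega$,*

$$|P_h\zeta(x)|\le C\sum_{j\ge0}2^{-jt}\,\big\||\nabla\zeta|+|\zeta|/h\big\|_{L^2(\Omega(x,2^jh))}. \tag{4.3}$$

*Proof.* Since $H^{1-t}\subset L^{2/t}$, a force of unit $L^2$ norm supported in $\Omega(x,\rho)$ has norm at most $C\rho^{1-t}$ in $(H^{1-t})'$. The Aubin–Nitsche argument gives

$$\|v-P_hv\|_{L^2(\Omega(x,\rho))}\le Ch^t\rho^{1-t}\|\nabla v\|_{L^2(\Omega)}. \tag{4.4}$$

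Next let $\rho\ge h/2$, and let $w\in\bar V_h$ satisfy $a(w,y)=0$ for all $y\in\bar V_h$ vanishing outside $\Omega(x,\rho)$. For $\rho\le\operatorname{diam}\Omega$ we claim that

$$|w(x)|\le C\rho^{-1}\|w\|_{L^2(\Omega(x,\rho))}. \tag{4.5}$$

For $\rho\le Ch$ this is an inverse inequality. Otherwise we use hole filling [20]. Apply (4.2) to $w$ minus its mean on the annulus $\Omega(x,2\rho')\setminus\Omega(x,\rho')$. By Poincaré's inequality, the Dirichlet integral on $\Omega(x,\rho')$ is at most $C$ times that on the annulus.

The Poincaré constant is uniform except for a bounded number of dyadic radii, which we skip. These are the radii comparable to $\operatorname{diam}\Omega$ or to the distance from $x$ to the boundary or to a corner. Iteration, and (4.2) at the scale $\rho$, give
$$\|\nabla w\|_{L^2(\Omega(x,\rho'))}\le C(\rho'/\rho)^c\rho^{-1}\|w\|_{L^2(\Omega(x,\rho))},\qquad h\le\rho'\le\rho/2.$$
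Summing the differences of the means of $w$ over dyadic radii proves (4.5).

Finally, write $\zeta=\sum_j\chi_j\zeta$ with a dyadic partition of unity centered at $x$. Here $\chi_j$ is supported in $|y-x|\le2^{j+1}h$ and, for $j\ge1$, vanishes in $|y-x|\le2^{j-1}h$. Apply (4.5) to $P_h(\chi_j\zeta)$ with $\rho=2^{j-1}h$, and then (4.4). □

### 4.2 Construction of the adjoint field

Fix an open rectangle $Q^*\supset\Gamma_C$, symmetric about $\{x_2=0\}$ and away from $\Gamma_D$, whose upper half is $Q=Q^*\cap\Omega$. Fix $\chi\in C_c^\infty(Q^*)$ with $0\le\chi\le1$ and $\chi=1$ near $\Gamma_C$. Let

$$d(x)=h+\operatorname{dist}(x,\Gamma_C),\qquad \gamma=\frac{\mu}{\lambda+2\mu}\in(0,1).$$

For $z\in\mathcal N$, let $\beta_z\ge0$ be a rescaled copy of a fixed smooth even bump on the axis. It is centered at $z$, has integral one, and its support has a radius $ch$ smaller than a quarter of every edge length.

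Given $\nu\in\mathbf R^{\mathcal N}$, let $\psi$ be harmonic in $Q$, zero on the top and lateral sides, and such that

$$-2\gamma(\lambda+\mu)\partial_2\psi=\sum_z\nu_z\beta_z\quad\text{on the bottom side}. \tag{4.6}$$

Define $\xi$ by requiring that $W=\xi+\mathrm i\gamma\psi$ be holomorphic and that $\xi=1$ at the center of $Q$. By reflection at the corners, $W$ is smooth on $\overline Q$.

The field

$$\Psi=(\xi,\psi)-(1-\gamma)x_2\nabla\psi$$

satisfies $\operatorname{div}\Psi=2\gamma\partial_2\psi$ and $\Delta\Psi=-2(1-\gamma)\nabla\partial_2\psi$, so it solves the Lamé system. On the bottom side, $\sigma_{12}(\Psi)=0$ and $-\sigma_{22}(\Psi)=\sum_z\nu_z\beta_z$.

We now turn the bumps into nodal forces. For $y\in\bar V_h$, the number $y_2(z)-\int\beta_zy_2$ is a fixed multiple of $h$ times the jump of $\partial_1y_2$ at $z$. This jump is the sum of the jumps across the interior edges which meet at $z$. By ellipticity, the jump of $\nabla y$ across an edge is a bounded linear function of the jump of the traction. Hence there is a combination $Y_z$ of the quadratic bubbles of these edges such that

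$$a(Y_z,y)=y_2(z)-\int\beta_zy_2\quad(y\in\bar V_h),\qquad |Y_z|+h|\nabla Y_z|\le C.$$

With $e_1=(1,0)$ and $e_2=(0,1)$, we define on $\Omega$

$$\omega=1+\chi(\xi-1),\qquad Z=\chi(\Psi-e_1),\qquad \zeta=Z-I_hZ+\sum_z\nu_zY_z,$$
$$\Phi=e_1+I_hZ+P_h\zeta.$$

These functions are affine in $\nu$. Integration by parts gives

$$a(\Phi,y)=\sum\nu y_2+\ell(y)\qquad\text{for all }y\in\bar V_h, \tag{4.7}$$

where $\ell$ consists of volume and boundary forces supported in $\operatorname{supp}\nabla\chi$. For a small $\delta>0$, consider the closed convex set

$$\mathcal C=\{\nu:\ \gamma|\psi|\le\delta\xi\text{ on }\overline Q\}.$$

It contains a neighborhood of the origin.

**Lemma 4.2.** *If $\delta$ is small enough and $\nu\in\mathcal C$, then $W\ne0$ on $\overline Q$, the densities of $\ell$ are bounded by $C\delta$, and*

$$|\nu_z|\le C\delta\omega(z),\qquad |\nabla^jW|\le C\delta\omega d^{-j}\ \text{ on }Q\cap\operatorname{supp}\chi,\quad j=1,2,3, \tag{4.8}$$

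$$|\nabla\omega|\le\frac{C\delta\omega}d,\qquad \Big|\ln\frac{\omega(x)}{\omega(y)}\Big|\le C\delta\ln\Big(2+\frac{|x-y|}h\Big),\qquad cd^{C\delta}\le\omega\le Cd^{-C\delta}, \tag{4.9}$$

$$|P_h\zeta|+|\Phi-\omega e_1|+h|\nabla\Phi|\le C\delta\omega. \tag{4.10}$$

*In particular, $\mathcal C$ is bounded.*

*Proof.* We have $\xi>0$ in $Q$, and $\arg W$ is harmonic and bounded by $\delta$. Therefore

$$|W'/W|=|\nabla\arg W|\le C\delta/\operatorname{dist}(x,\partial Q). \tag{4.11}$$

On the segment from the center of $Q$ to a boundary point, it follows that $|W|\ge c\rho^{C\delta}$ at distance $\rho$ from that point. As $W$ is Lipschitz and $C\delta<1$, it cannot vanish there.

Now take $x$ on the bottom side, in a fixed compact subset of $Q^*$. By (4.11) and $\gamma|\psi|\le\delta\xi$, the mean of $|\psi|$ on a small half-disc $\Omega(x,\rho)$ is at most $C\delta\xi(x+\rho e_2)$. Apply Green's formula with a cutoff at scale $h$ which is even in $x_2$, equals one on the bump at $z$ and vanishes on the other bumps. This gives $|\nu_z|\le C\delta\xi(z+he_2)$.

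Local estimates for the Neumann problem (4.6), with $\rho=cd(x)$, then bound $|\nabla^j\psi|$ by $C\delta\xi(x+\rho e_2)\rho^{-j}$ on $\Omega(x,\rho/2)$. By the Cauchy–Riemann equations the same holds for $W$, so $\xi$ is comparable to $\xi(x+\rho e_2)$ there. At the remaining points we use interior estimates. This proves (4.8) with $\xi$ in place of $\omega$.

Integrating $\nabla\ln\xi$, we find $\xi=1+O(\delta)$ on the part of $\operatorname{supp}\chi$ where $d\ge c$. Thus (4.8), the bound on $\ell$ and the first estimate in (4.9) hold. The other two follow by integration along paths which go up, across and down.

Finally, $|\nabla^jZ|\le C\delta\omega d^{-j}$ for $j=1,2$, so that
$$|\nabla\zeta|+|\zeta|/h\le C\delta\omega hd^{-2}.$$
Since $\int_{\Omega(x,2^jh)}h^2d^{-4}\le C2^j$, the $j$-th term of (4.3) is at most

$$C\delta\omega(x)\,2^{-j(t-1/2-C\delta)}. \tag{4.12}$$

These terms are summable because $t>1/2$. We also have $|e_1+I_hZ-\omega e_1|\le C\delta\omega$, and an inverse inequality completes the proof of (4.10). □

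**Lemma 4.3.** *There are $\delta_0>0$ and $c_*\in(0,1)$ with the following property. If $\delta\le\delta_0$ and $\mathcal F\le c_*\delta$, then for all $k_2\ge0$ and $|\theta|\le\mathcal F$ there is a $\nu\in\mathcal C$ such that*

$$\nu=-k_2(\Phi_2+\theta\Phi_1)\quad\text{on }\mathcal N. \tag{4.13}$$

*Proof.* By the Leray–Schauder principle, it is enough to show that no $\nu\in\partial\mathcal C$ satisfies

$$\nu(\Phi_2+\theta\Phi_1)\le0\quad\text{on }\mathcal N. \tag{4.14}$$

Suppose that such a $\nu$ exists. We shall choose, in this order, a large $\Lambda$, a small $\epsilon$, a large $J$, and then $\delta_0$, $c_*$ and the upper bound on $h$.

*Step 1: $|\nu_z|\le C\epsilon\delta\omega(z)$ at every node.* Fix $z$ and a constant $j_0$ large enough for piecewise linear cutoffs to exist between the radii $2^jh$ and $2^{j+1}h$, $j\ge j_0$. For $j_0\le j\le J$, let

$$E_j=(\delta\omega(z))^{-2}\int_{\Omega(z,2^jh)}|\nabla\Phi|^2,\qquad \Delta_j=E_{j+1}-E_j.$$

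If $\delta J\le1$ and $h$ is small, then $\ell$ vanishes on $\Omega(z,2^{J+1}h)$. On this set, Lemma 4.2 and (4.14) give

$$|\Phi_2|\le C\delta\omega(z),\qquad |\Phi-\omega(z)e_1|\le CJ\delta\omega(z),\qquad \nu\Phi_2\le Cc_*\delta^2\omega(z)^2.$$

From (4.7) and (4.2) with $w=\Phi-\omega(z)e_1$, we get

$$E_J\le CJ^2+C2^Jc_*. \tag{4.15}$$

Now use (4.2) with $w=\Phi-\bar\Phi$, where $\bar\Phi$ is the mean on the $j$-th annulus and $g$ passes from one to zero on that annulus. The additional nodal term is $-\bar\Phi_2\sum\nu g^2$, and
$$\Big|\sum\nu g^2\Big|=|a(\Phi,I_h(g^2)e_2)|\le C\delta\omega(z)\Delta_j^{1/2}.$$
Poincaré's inequality therefore yields

$$E_j\le C\big(\Delta_j+\Delta_j^{1/2}+2^Jc_*\big).$$

Assume $E_{j_0}\ge\epsilon^2$ and $C2^Jc_*\le\epsilon^2/2$. Then $\Delta_j\ge c\min(E_j,E_j^2)\ge c\epsilon^2E_j$, and hence
$$E_J\ge\epsilon^2(1+c\epsilon^2)^{J-j_0}.$$
This contradicts (4.15) for $J=J(\epsilon)$ large. So $E_{j_0}\le\epsilon^2$, and the claim follows by testing (4.7) with the normal basis function at $z$.

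*Step 2: $\Phi_2$ is close to $\psi$.* Let $\delta\ln\Lambda\le1$. On $\Omega(z,4\Lambda h)$ we have $|\psi|\le C\delta\omega(z)$. Subtract from $\psi$ the Neumann potential, with kernel proportional to $\ln(|x-y|/h)$, of the bumps within distance $5\Lambda h$ of $z$. By Step 1, the derivatives of order $j\le2$ of this potential are bounded by $C_\Lambda\epsilon\delta\omega(z)h^{-j}$. The difference extends harmonically by even reflection. Consequently,

$$h|\nabla\psi|+hd|\nabla^2\psi|\le(C/\Lambda+C_\Lambda\epsilon)\delta\omega(z)\quad\text{on }\Omega(z,2\Lambda h).$$

A bound of the same form holds for $h|\nabla\zeta|+|\zeta|$ on $\Omega(z,\Lambda h)$. We use it in (4.3) for $2^j\le\Lambda$, and (4.12) for the other terms, to obtain
$$|P_h\zeta(z)|\le(C\Lambda^{-c}+C_\Lambda\epsilon)\delta\omega(z).$$
As $\Phi_2(z)=\psi(z)+(P_h\zeta)_2(z)$, we can fix $\Lambda$ and $\epsilon$ so that

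$$|\Phi_2(z)-\psi(x)|\le\tfrac14\delta\omega(z)\quad\text{for }x\in\operatorname{supp}\beta_z. \tag{4.16}$$

*Step 3: the maximum principle.* Since $\nu\in\partial\mathcal C$ and $W\ne0$, the function $|\arg W|$ attains the value $\arctan\delta$ on $\overline Q$. It vanishes on three sides of $Q$, so this happens at an inner point $x^*$ of the bottom side. Suppose $\arg W(x^*)>0$; the other sign is treated in the same way.

At $x^*$ we have $\partial_1\arg W=0$ and, by Hopf's lemma, $\partial_2\arg W<0$. Thus $W'=W\partial_2\arg W$ at that point. Taking real parts gives $\partial_2\psi(x^*)<0$. By (4.6), $x^*\in\operatorname{supp}\beta_z$ for a node with $\nu_z>0$.

Now (4.14) implies $\Phi_2(z)\le2\mathcal F\omega(z)$. On the other hand, $\psi(x^*)=\delta\xi(x^*)/\gamma\ge\delta\omega(z)/2$, so (4.16) gives $\Phi_2(z)\ge\delta\omega(z)/4$. This is impossible for $c_*<1/8$. □

### 4.3 The weighted energy estimate

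From now on $\delta=\mathcal F/c_*$, and $\nu$ is given by Lemma 4.3. For $u\in V_h$, we set

$$[u]^2=\int_\Omega\omega|\nabla u|^2+\sum\omega(k_1u_1^2+k_2u_2^2).$$

By (4.9), $\int\omega^{-3}\le C$. Hölder's inequality and the Sobolev and trace theorems give

$$\|u\|_{L^2(\Omega)}+\|u\|_{L^2(\partial\Omega)}\le C\|\nabla u\|_{L^{3/2}}\le C[u]. \tag{4.17}$$

Extend $\omega$ evenly to $Q^*$ and by one outside. Since $|\nabla\ln\omega|\le C\delta/|x_2|$, it is a Muckenhoupt $A_2$ weight with a bounded constant. For such weights, Korn's inequality bounds the $L^2(\omega)$ norm of $\nabla u$ minus its mean by that of $\mathcal E(u)$, see [10]. The mean is controlled by Korn's first inequality in $L^{3/2}$. Hence

$$\int\omega|\nabla u|^2\le C\int\omega|\mathcal E(u)|^2,\qquad u\in V_h. \tag{4.18}$$

**Lemma 4.4.** *For $u\in V_h$,*

$$\int_\Omega u_2^2\,\frac{|\nabla\Phi|^2}{\omega}\le C\delta^2[u]^2.$$

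*Proof.* We test (4.6) with $\chi^2u_2^2\psi/\xi$. Using $\nabla\psi\cdot\nabla\xi=0$, $|\psi|\le C\delta\xi$ and Young's inequality, we get

$$\int\chi^2u_2^2\frac{|\nabla\psi|^2}{\xi}\le C\delta^2\int\xi|\nabla(\chi u_2)|^2+C\delta\sum_z|\nu_z|\int\beta_zu_2^2.$$

Here $\int\beta_zu_2^2\le2u_2(z)^2+C\|\nabla u_2\|^2_{L^2(\Omega(z,h))}$. By (4.8), (4.10) and (4.13), we have $|\nu|\le C\delta\omega\min(1,k_2)$. With (4.17), it follows that

$$\int\chi^2u_2^2|\nabla\psi|^2/\omega\le C\delta^2[u]^2. \tag{4.19}$$

On each triangle, let $H$ be the maximum of $|\nabla Z|+|\nabla\zeta|+|\nabla\omega|$, so that $H\le C\delta\omega/d$. Cover the region $d\le c$ by Whitney squares $U$ of side comparable to $d$. Their enlargements $U^*\subset Q$ can be chosen to have bounded overlap and to lie in $\{\chi=1\}$.

Testing (4.6) with a cutoff gives $|\nu_z|\le C\|\nabla\psi\|_{L^2(\Omega(z,h))}$. Local estimates for $\psi$ then give $\int_UH^2\le C\int_{U^*}|\nabla\psi|^2$. Comparing $u_2$ with its mean on $U^*$ by Poincaré's inequality, we obtain

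$$\int_Uu_2^2H^2/\omega\le C\int_{U^*}u_2^2|\nabla\psi|^2/\omega+C\delta^2\int_{U^*}\omega|\nabla u_2|^2.$$

We sum over $U$ and use (4.19). In the region $d\ge c$ we use (4.17). This gives

$$\int_\Omega u_2^2H^2/\omega\le C\delta^2[u]^2. \tag{4.20}$$

Since $|\nabla I_hZ|\le CH$, it remains to estimate $w=P_h\zeta$. Take $g=I_h(u_2\omega^{-1/2})$ in (4.2), and use $a(w,I_h(g^2w))=a(\zeta,I_h(g^2w))$. As $|w|\le C\delta\omega$,

$$\int g^2|\nabla w|^2\le C\int\big(g^2H^2+|\nabla g|^2|w|^2\big)\le C\int u_2^2H^2/\omega+C\delta^2\int\omega|\nabla u_2|^2.$$

The left side is comparable to $\int u_2^2|\nabla w|^2/\omega$, and (4.20) ends the proof. □

*Proof of Proposition 4.1.* For $u\in V_h$, we introduce

$$v=u_1\Phi+\Phi_1u_2e_2,\qquad y=(u_1^2/2,\ u_1u_2).$$

Their gradients are

$$\nabla v=u_1\nabla\Phi+\Phi_1\nabla u+e_2\otimes(\Phi_2\nabla u_1+u_2\nabla\Phi_1),\qquad \nabla y=u_1\nabla u+u_2\,e_2\otimes\nabla u_1.$$

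In $a(u,v)-a(\Phi,y)$, the two terms with the factor $u_1$ cancel by the symmetry of the elasticity tensor. Interpolating $v$ and $y$ adds an error of at most $C\int h|\nabla\Phi||\nabla u|^2$. By (4.10), (4.18) and Lemma 4.4,

$$\begin{aligned}a(u,I_hv)-a(\Phi,I_hy)&\ge\int\Phi_1\sigma(u):\mathcal E(u)-C\delta\int\omega|\nabla u|^2-C\int|u_2||\nabla\Phi||\nabla u|\\&\ge c\int\omega|\nabla u|^2-C\delta[u]^2.\end{aligned}$$

At the contact nodes, (4.13) gives the identity

$$Ku\cdot v=\Phi_1(k_1u_1^2+k_2u_2^2)-\nu y_2.$$

By (4.7), $\sum\nu y_2=a(\Phi,I_hy)-\ell(I_hy)$, and (4.17) gives $|\ell(I_hy)|\le C\delta[u]^2$. For $\mathcal F_0$ small we conclude that

$$a(u,I_hv)+\sum Ku\cdot v\ge c[u]^2,\qquad |v|\le C\omega|u|. \tag{4.21}$$

Suppose now that $a(u,\cdot)+\sum Ku\cdot(\cdot)$ has norm at most $A$ as a functional on $(V_h,\|\cdot\|_{L^\infty})$. Then (4.21) and (4.9) give
$$[u]^2\le Ch^{-C\delta}A\|u\|_{L^\infty}.$$
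The discrete Sobolev inequality [19] gives $\|u\|_{L^\infty}^2\le Ch^{-C\delta}\ln(2/h)[u]^2$. Therefore

$$\|u\|_{L^\infty}+\Big(\sum(k_1u_1^2+k_2u_2^2)\Big)^{1/2}\le Ch^{-C\mathcal F}\ln(2/h)\,A. \tag{4.22}$$

To deduce (2.4), let $(S+K)u=p+Bq$ and extend $u$ to $V_h$ with minimal energy. Define $w\in V_h$ by $w_j=q_j/\sqrt{k_j}$ at the contact nodes where $k_j>1$, all other nodal values being zero. Then $Bq=Kw+p'$ with $|p'|_1\le2|q|_1$.

The functional associated with $u-w$ is $\sum(p+p')\cdot(\cdot)-a(w,\cdot)$. Its norm is at most $C(|p|_1+|q|_1)$, because the stiffness matrix has bounded absolute column sums. We apply (4.22) to $u-w$. The contribution of $w$ to the left side of (2.4) is at most $2|q|_1$, so (2.4) follows.

It remains to consider $h$ bounded below, when all norms on $V_h$ are uniformly equivalent. Testing with the normal basis functions gives $|k_2u_2|\le C(\|u\|_{L^\infty}+A)$. Testing with $u$ then gives
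$$a(u,u)+\sum(k_1u_1^2+k_2u_2^2)\le C\mathcal F\|u\|_{L^\infty}^2+CA\|u\|_{L^\infty}.$$
So (4.22) holds again, after a further reduction of $\mathcal F_0$. □

## 5 Convergence rate and computational complexity

We denote by $\|\cdot\|$ the energy norm and by $\|L\|_*$ the dual norm. The iterates of Algorithm 3.1 are extended to $V_h$ by the equilibrium equations at the nodes outside $\mathcal N$. Each step is then a linear elasticity problem with springs at the contact nodes.

**Theorem 5.1.** *In the setting of Section 4, there is an $\mathcal F_0>0$, independent of $h$ and $L$, such that problem (4.1) has exactly one solution $u$ for every $0<\mathcal F\le\mathcal F_0$ and every load $L$. Algorithm 3.1 with*

$$\eta=c\,h^{1+C\mathcal F}\ln^{-2}(2/h)$$

*satisfies*

$$\|u^n-u\|\le Ch^{-3}(1-\eta)^n\|L\|_*.$$

*Proof.* Since $S\le CI$ and $m\le C/h$, we have
$$M\le C/h,\qquad |f|_1\le Ch^{-1/2}\|L\|_*,\qquad \|u^n-u\|\le Ch^{-1/2}|u^n-u|_\infty.$$
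We may assume $C\mathcal F_0\le1/2$ in Proposition 4.1, so that $C_0\le C/h$. Theorem 3.1 gives the result. □

There are about $h^{-1}$ steps, and the matrix changes only at the $O(h^{-1})$ contact nodes. This allows a total cost close to the number $N\simeq h^{-2}$ of unknowns. We count operations in exact arithmetic, with dense factorizations at their usual cubic cost.

**Theorem 5.2.** *Under the hypotheses of Theorem 5.1, let the meshes be uniform refinements of a fixed one, and let $0<\varepsilon<1/2$. A randomized implementation of Algorithm 3.1 computes a $\hat u\in V_h$ with $\|\hat u-u\|\le\varepsilon\|L\|_*$, with probability at least $9/10$, in*

$$O\big(N^{1+C\mathcal F}\ln^C(N/\varepsilon)\big)$$

*operations.*

*Proof.* Let $\|L\|_*=1$ and $G=S^{-1}$. Order the nodes along $\Gamma_C$, pad their number to a power of two by decoupled dummy nodes, and bisect recursively. We say that a matrix has *hierarchical rank* at most $k$ if all off-diagonal blocks of this bisection have rank at most $k$.

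*Approximability of $G$.* We adapt the argument of [6]. Let $\mathcal I$ be a set of nodes of diameter at most $\rho\le c$. Let $w$ be the displacement produced by forces $p\in X$ at distance at least $4\rho$ from $\mathcal I$, and let $l\ge1$ be an integer.

If $\rho\le Clh$, then $\mathcal I$ has $O(l)$ nodes. Otherwise consider the upper half-squares of half-side $2\rho+j\rho/l$, $0\le j\le l$, centered at a node of $\mathcal I$. Divide the largest into $O(l^2)$ squares of side $c\rho/l$. If $w$ has mean zero on each of these, then (4.2) and Poincaré's inequality show that $\|\nabla w\|_{L^2}$ is at least halved from each half-square to the next smaller one. Thus $|w|\le C2^{-l}h^{-C}|p|_2$ on $\mathcal I$, for $p$ in a subspace of codimension $O(l^2)$.

The rows of an off-diagonal block split into $O(\ln(2/h))$ such sets $\mathcal I$. Hence $G$ is within $C2^{-l}h^{-C}$ of a matrix of hierarchical rank $k=O(l^2\ln(2/h))$. We take $l$ to be a large multiple of $\ln(N/\varepsilon)$.

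*Computation of the approximation.* By Korn's inequality, the additive multilevel preconditioner of [7] applies to the elasticity matrix. A fixed number $O(l^C)$ of preconditioned Richardson steps defines a symmetric matrix $G'$ within $C2^{-l}h^{-C}$ of $G$. One product with $G'$ costs $O(Nl^C)$ operations.

The algorithm of [8] uses $O(k\ln m)$ products with $G'$ and $O(m(k\ln m)^C)$ further operations. With probability at least $9/10$, it returns a matrix $\tilde G$ of hierarchical rank at most $k$ whose Frobenius distance to $G'$ is within a factor $O(m)$ of the best possible. Then $\tilde S=\tilde G^{-1}$ is within $C2^{-l}h^{-C}$ of $S$. In particular,
$$|(\tilde S-S)v|_1\le|v|_\infty/(2C_0),$$
so $\tilde S$ satisfies Assumption 2.1 with the constant $2C_0$.

*The iteration.* We run Algorithm 3.1 with $\tilde S$. After multiplication by $\tilde G$, the matrix of (3.2) has the form $I+\tilde GK$ and hierarchical rank at most $k$. Each of its diagonal blocks is invertible, by Assumption 2.1 with $k_1=k_2=0$ outside the block.

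The recursive Sherman–Morrison–Woodbury formula, see [1], therefore solves (3.2) in $O(ml^C)$ operations. Products with $\tilde S$ are computed in the same way, since $\tilde G$ has a positive definite symmetric part. By Theorem 3.1, $O(h^{-1-C\mathcal F}l^3)$ steps give an error of at most $2^{-l}$. Their total cost is $O(N^{1+C\mathcal F}l^C)$.

*The error.* The condensed load is $S$ applied to the trace of the unconstrained elastic solution. One multilevel solve and one product with $\tilde S$ give an approximation $\tilde f$. The solution $\tilde u$ of the problem with data $\tilde S,\tilde f$ solves (2.1) with the operator $S$ and the load $\tilde f+(S-\tilde S)\tilde u$. By Proposition 2.1, it is within $C2^{-l}h^{-C}$ of $u$ on $\mathcal N$.

A last multilevel solve, with the load $L$ and the computed reactions $\tilde Su^n-\tilde f$, gives $\hat u$ with $\|\hat u-u\|\le C2^{-l}h^{-C}\le\varepsilon$. □

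**Remark 5.1.** An initial gap, or a slip inherited from a previous time step, can be moved into $L$ by a translation of $u$. As $\mathcal F_0$ does not depend on $L$, both theorems apply to each step of the usual incremental scheme for quasi-static friction.

**Remark 5.2.** We have not computed a numerical value for $\mathcal F_0$. The number of Newton steps depends on $h$, although the admissible friction coefficient does not. The results do not assert that the Schwarz iterations of [3] and [4], or the successive Tresca approximations, converge in the whole range $\mathcal F\le\mathcal F_0$. Contact zones which reach a corner, and three-dimensional bodies, are not covered.
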